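\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\syn}{\mathrm{syn}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\cl}{\mathrm{class}}
\newcommand{\slot}{\mathrm{slot}}
\newcommand{\sm}{\mathrm{small}}
\newcommand{\Bad}{\mathrm{Bad}}
\title{One-way reconciliation of sets of sets\\ with $O(k\log(mu))$ bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players each hold a table of $m$ rows, where a row is a subset of $[u]$. The rows have neither keys nor order. All that is known is that, under some pairing of the rows, the tables differ in at most $k$ elements. How long must a single message from the first player be, if the second has to recover the first table in polynomial time?

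We reduce this problem to ordinary error correction and obtain a message of $O(k\log(mu))$ bits. This is optimal up to a constant factor when $k\le(mu)^{1-\Omega(1)}$ and $u\ge2\lceil\log m\rceil$, and in that range it answers a question of Mitzenmacher and Morgan. The receiver is deterministic. Except with probability $\min(2^{-k},(mu)^{-\omega(1)})$ over the sender's coins, the message works simultaneously for all tables within distance $k$. We also give a Las Vegas protocol, which never fails. Its message is longer by a factor $O(\log\log(mu))$, and only by a constant factor if $k$ or the maximum row size is $2^{O(\sqrt{\log(mu)})}$.

If the columns are unordered too, the problem becomes the reconciliation of unlabelled graphs. Assuming that learning parity with polynomially small noise is hard, we show that no polynomial-time protocol for $N$-vertex graphs uses $k^{O(1)}N^{o(1)}$ bits, even with interaction.
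\end{abstract}

\section{Introduction}

Consider two multisets $X=\{x_0,\dots,x_{m-1}\}$ and $Y=\{y_0,\dots,y_{m-1}\}$ of subsets of $[u]$. We call them \emph{tables} and call their members \emph{rows}. Their distance is
\[
d(X,Y)=\min_{\pi}\sum_i|x_i\,\triangle\,y_{\pi(i)}|,
\]
where $\pi$ ranges over all permutations. A sender holds $X$, a receiver holds $Y$, and both know that $d(X,Y)\le k$. The sender transmits one message, from which the receiver must reconstruct $X$. How short can the message be if both players run in polynomial time?

If every row had a key that is never modified, this would be \emph{set reconciliation} on the pairs (key, element). That problem is solved with $O(k\log(mu))$ bits by algebraic methods~\cite{MTZ,DORS}. Belazzougui~\cite{Bel} gave an optimal Las Vegas reduction from it to error correction, and recent randomized sketches come very close to the counting bound~\cite{KPW,LXYZ}. Without keys these solutions must treat a whole row as one item, so that changing one element costs as much as sending the row.

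The problem without keys was introduced by Mitzenmacher and Morgan~\cite{MM} under the name \emph{set of sets reconciliation}. It arises for database tables without primary keys and for collections of documents, and as a step in reconciling graphs. A row of $f$ fields with values in $[\sigma]$ fits the definition as a set of (field, value) pairs, with $u=f\sigma$.

We recall what is known. Let $h$ be the maximum size of a row. The best one-way protocol of~\cite{MM} transmits
\[
O(k\log(\min(k,h))\log u+k\log m)
\]
bits and succeeds with constant probability on each fixed pair of tables. That paper also gives a protocol with several rounds. It asks for tight bounds, and for efficient protocols for further classes of graphs. One can also sort and concatenate the rows and apply document exchange with block moves, but the randomized protocol of~\cite{IMS} and the deterministic protocol of~\cite{CJLW} both spend at least two logarithmic factors per difference. Finally, codes for unordered sets of strings achieve order-optimal redundancy for suitable parameters~\cite{SRB}. There the encoder chooses the strings and can plant robust keys in them, whereas our table is arbitrary.

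Write $\lambda=\lceil\log(mu)\rceil$. Our main result is a polynomial-time protocol with a message of $O(k\lambda)$ bits (Theorem~\ref{thm:opt}). This matches the lower bound when $k\le(mu)^{1-\Omega(1)}$ and $u\ge2\lceil\log m\rceil$. With probability at least $1-2^{-k}$ the message works for \emph{every} $Y$, including one chosen after seeing the message.

We reach it through a Las Vegas protocol (Theorem~\ref{thm:lv}). As in~\cite{Bel}, the coins affect the sender's running time but recovery is certain. This protocol transmits
\[
O\Bigl(k\lambda\,\log\Bigl(2+\frac{\log\min(k,h)}{\sqrt\lambda}\Bigr)\Bigr)
\]
bits. This is always $O(k\lambda\log\lambda)$, and it is $O(k\lambda)$ when $\min(k,h)\le2^{O(\sqrt\lambda)}$. We do not know how to obtain certainty, polynomial time and $O(k\lambda)$ bits together for all parameters. Theorem~\ref{thm:graph} shows that, under a standard cryptographic assumption, nothing comparable is possible for unlabelled graphs.

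The extra factor in~\cite{MM} has a simple origin. At most $k/2^t$ rows contain $2^t$ or more differences. Repairing the rows in order of increasing $t$ therefore takes about $k\log u$ bits for each $t$, since the sender cannot know which values of $t$ occur. We postpone the repair. Almost all of our protocol serves to find a pairing of the rows under which the tables differ in $O(k)$ elements, and one error correction then finishes the job.

Rows with few differences are paired using signatures of hashed copies of the rows. The copies get \emph{shorter} as $t$ grows, so decoding a row at one level determines its signatures at all later levels. Rows with many differences are paired by a sequence of minimum-cost matchings, each guided by only $O(k)$ bits. That is too little to locate the true differences, which we treat as noise. It is enough to expose wrong pairs, because these produce differences between rows of $X$, and there are only $m^2$ of those.

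Several ingredients come from earlier work. From~\cite{Bel} we take the method of letting the sender test its hash functions on its own input and then correcting a sequence of arrays one after another. The cascade over the number of differences per row appears in~\cite{MM}. Hashing coordinates into cells is standard in Hamming distance sketches~\cite{PL}. Our use of nearly collision-free buckets is in the spirit of expander codes~\cite{SS}, and spreading a row over the edges of an expanding graph follows~\cite{AEL}.

\section{Preliminaries}

\subsection{Model and Notation}

We write $[a]=\{0,\dots,a-1\}$, and logarithms are binary. Rows may be empty or repeated, so tables with different numbers of rows can be padded. Both players know $m$, $u$ and $k$, with $1\le k\le mu$. Rows are given as lists. \emph{Polynomial time} means polynomial in $m$, $k$, $\log u$ and the total length of the lists. We let $h=\max(1,\max_i|x_i|)$. We assume that $\lambda$ exceeds a sufficiently large constant, since otherwise the table can be sent in $O(1)$ bits.

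A set is identified with its indicator vector over $\F_2$, so $x+y$ is the symmetric difference. For any vector $w$, we write $|w|$ for its number of non-zero coordinates.

The sender will choose a numbering of its rows. In the analysis we number the receiver's rows so that $e_i=|x_i+y_i|$ satisfies $\sum_ie_i\le k$. The receiver does not know this numbering and never uses it. We put $d_{ij}=|x_i+x_j|$.

\subsection{Tools}

All error correction is done with Reed--Solomon syndromes over fields of characteristic two.

\begin{lemma}[see \cite{DORS}]\label{lem:syn}
For all $n,v\ge1$ and $r\ge0$ there is an $\F_2$-linear map $\syn_r$ on $(\F_2^v)^n$, with $O(r(v+\log n))$ output bits, that is injective on the vectors $w$ with $|w|\le r$. One can evaluate it, and one can find such a $w$ from its image or report that none exists, deterministically in time polynomial in $r$, $v$, $\log n$ and the number of non-zero input coordinates.
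\end{lemma}

In particular, $\syn_r(w)$ allows a player to recover $w$ from any vector that differs from it in at most $r$ coordinates. We use two sources of limited randomness and one explicit extractor.

\begin{lemma}[\cite{WC,AGHP}]\label{lem:rand}
An $R$-wise independent function with $O(\lambda)$ input and output bits can be described by $O(R\lambda)$ random bits. An $\varepsilon$-biased string of length $n$ can be described by $O(\log(n/\varepsilon))$ random bits. In such a string, any $q$ linearly independent parities vanish together with probability at most $2^{-q}+\varepsilon$. Values of the function and bits of the string are computable in time polynomial in the description length.
\end{lemma}

\begin{lemma}[\cite{RRV}]\label{lem:ext}
For every constant $\varepsilon>0$ there is an integer $\Delta$ with the following property. For all integers $\Delta<\kappa\le\ell$ there is a function $\Ext:[2^\ell]\times[D]\to[2^{\kappa-\Delta}]$, computable in time $\ell^{O(1)}$, where $D=2^{O(\log^3\ell)}$ is a power of two. If a random variable $I$ takes each value with probability at most $2^{-\kappa}$, and $\alpha\in[D]$ is uniform and independent of $I$, then $(\alpha,\Ext(I,\alpha))$ is within statistical distance $\varepsilon$ of uniform.
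\end{lemma}

The next lemma is a union bound over sets of $q$ events.

\begin{lemma}\label{lem:tail}
Suppose that $n$ events are revealed in order and that each has probability at most $p$ given the past. For an integer $q\ge1$, at least $q$ of them occur with probability at most $\binom nqp^q\le(\mathrm e\,np/q)^q$. For every real $q\ge6np$, this probability is at most $2^{-q}$.
\end{lemma}

We shorten rows as follows. Let $g:[u]\to\{0,1\}^b$ be $R$-wise independent. Let $\beta:[u]\to\F_2^b$ be independent of $g$, with an $\varepsilon$-biased table of values.

\begin{definition}
For $s,v\le b$, the \emph{fold} $F_{s,v}x$ of a row $x$ is a vector with $2^s$ cells over $\F_2^v$. Cell $c$ holds the sum of the first $v$ bits of $\beta(a)$, taken over all $a\in x$ such that the first $s$ bits of $g(a)$ equal $c$.
\end{definition}

Folding is linear, and $|F_{s,v}x|\le|x|$. If $s'\le s$ and $v'\le v$, then $F_{s',v'}x$ can be computed from $F_{s,v}x$.

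\begin{lemma}\label{lem:fold}
Let $z\subseteq[u]$, and let $n\le\min(|z|,R)$ be a positive multiple of $4$. Then
\[
\Pr\bigl[\,|F_{s,v}z|\le n/4\,\bigr]\le(4n/2^s)^{n/2}+2^{n/2}\bigl(2^{-vn/4}+\varepsilon\bigr).
\]
\end{lemma}

\begin{proof}
Reveal $g$ on $n$ elements of $z$. If they occupy fewer than $n/2$ cells, then at least $n/2$ of them fall into a cell that is already occupied. By Lemma~\ref{lem:tail} this has probability at most $2^n(n/2^s)^{n/2}$.

Otherwise fix all of $g$ and choose $n/2$ occupied cells. The bits of these cells are linearly independent parities of $\beta$. If $|F_{s,v}z|\le n/4$, then some $n/4$ of the cells vanish. There are at most $2^{n/2}$ choices for them, each of probability at most $2^{-vn/4}+\varepsilon$.
\end{proof}

\section{The reduction}\label{sec:red}

For a permutation $\sigma$ of $[m]$, which pairs $x_i$ with $y_{\sigma(i)}$, define
\[
W_s(\sigma)=\sum_i\min(d_{i\sigma(i)},2^s).
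\]
The receiver will maintain a permutation with $W_s(\sigma)\le2^{14}k$ while $s$ increases from $s_0$ to $s_1$, where
\[
s_1=\min\bigl(15+\lfloor\log k\rfloor,\ 1+\lceil\log h\rceil\bigr),\qquad
s_0=\min\bigl(s_1,\lceil\sqrt\lambda\rceil\bigr).
\]
At $s=s_1$ the truncation has no effect, and the pairing is good enough for error correction.

We call the integers $0\le t\le s_0$ \emph{levels} and the integers $s_0<s\le s_1$ \emph{scales}. The levels provide the first permutation, and each scale provides the next one. Scales exist only if $s_0=\lceil\sqrt\lambda\rceil$. We fix $B=2^{20}$ and $R=Bk$, so that $2^{s_1+3}\le Bk/4$.

\subsection{Sender protocol}

The sender draws $g$ and $\beta$ with $\varepsilon=2^{-R-6\lambda}$ and with $b=O(\lambda)$ large enough for the folds below. Level $t$ has a radius $r_t=2^t-1$ and a map $f_t$. The map $f_0$ is the identity, and for $t\ge1$,
\[
f_t=F_{b_t,b_t},\qquad b_t=s_0+5+\lceil3\lambda/2^t\rceil .
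\]
Thus $f_tx$ determines $f_{t+1}x$. Scale $s$ uses the fold $G_s=F_{s+3,4}$.

The sender independently draws a binary matrix $\Gamma$ with $6\lambda$ rows and $2^{O(\lambda)}$ columns, whose entries form a $2^{-6\lambda}$-biased string. For $w$ in the range space of $f_t$, written in binary and padded with zeros, put
\[
\psi_t(w)=\bigl(\syn_{2r_t}(w),\ \Gamma w\bigr).
\]
The \emph{level-$t$ signature} of a row $x$ is $\psi_t(f_tx)$. It has $O(2^ts_0+\lambda)$ bits.

The sender redraws $g$, $\beta$ and $\Gamma$ until the following conditions hold for every difference $z=x_i+x_j$.
\begin{enumerate}
\item[(C1)] For every level $t$: if $|w|\le2r_t$ and $\psi_t(w)=\psi_t(f_tz)$, then $w=f_tz$.
\item[(C2)] For every level $t\ge1$: if $|z|\ge2^{t+3}$, then $|f_tz|>2r_t$.
\item[(C3)] For every scale $s$: if $|z|\ge2^{s_0}$, then $|G_sz|\ge\min(|z|,2^s)/8$.
\end{enumerate}
It then numbers its rows in sorted order of their level-$0$ signatures, breaking ties arbitrarily.

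The scales are divided into \emph{phases}. A phase with base $a$ consists of the scales $a<s\le\min(\lfloor3a/2\rfloor,s_1)$ and has \emph{threshold} $E=2^a$. The first base is $s_0$, and each later base is the last scale of the preceding phase.

Fix a scale $s$, with threshold $E$, and let $L=2^{s+3}$. A \emph{position} is a pair $(i,c)\in[m]\times[L]$, and positions are ordered lexicographically. Whenever $d_{ij}\ge E$, we define the \emph{trace}
\[
T_{ij}=\{(i,c):G_s(x_i+x_j)[c]\ne0\},
\]
and we say that it belongs to row $i$. It is the set of errors caused by mistaking $x_j$ for $x_i$. By (C3),
\begin{equation}\label{eq:trace}
E/8\ \le\ \min(d_{ij},2^s)/8\ \le\ |T_{ij}|\ \le\ 8\min(d_{ij},2^s).
\end{equation}
Let $K$ be the least power of two with $K\ge2^{12}B^2k$.

\begin{definition}
A family of traces is \emph{admissible} if its sizes sum to at most $Bk$ and at most two of its members belong to any one row. A map $H$ from positions to $K$ buckets is \emph{spreading} if $|U|-|H(U)|\le k$ for the union $U$ of every admissible family.
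\end{definition}

There are too many admissible families to test, so the sender builds a map for which tests on pairs of traces suffice. Apply Lemma~\ref{lem:ext} with error $1/(36B)$, with $\ell=\lambda+21$ and with $\kappa=\lfloor\log(Bk/(2L))\rfloor$, and let $Q=2^{\kappa-\Delta}$. If $\kappa\le\Delta$, take $D=Q=1$ and let $\Ext$ be constant. Since $E\ge2^{\sqrt\lambda}$, we have $D\le E\le L$ and $DQ\le Bk$. Hence $P=K/(DQ)$ is an integer power of two. For a position $p=(i,c)$, put
\[
H_s(p)=\bigl(\cl(p),\ \Ext(i,\cl(p)),\ \slot(p)\bigr).
\]
Here $\cl(p)\in[D]$ and $\slot(p)\in[P]$ are truncated values of two independently drawn $R$-wise independent functions of $(s,i,c)$. The same two functions serve all scales.

Write $T^\alpha$ for the positions of class $\alpha$ in $T$. The sender redraws the two functions until the following conditions hold at every scale, for all classes $\alpha$ and all traces $T,T'$, possibly equal.
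\begin{enumerate}
\item[(C4)] $|T^\alpha|\le6|T|/D$.
\item[(C5)] At most $6|T^\alpha||T'^\alpha|/P+7\lambda$ positions of $T^\alpha$ have the same slot as an earlier position of $T'^\alpha$.
\end{enumerate}

The message has six parts.
\begin{enumerate}
\item The number $h$ and the descriptions of the random objects.
\item The value of $\syn_{2k}$ on the indicator vector of the set of pairs $(\varphi,n)$, $n\ge1$, such that at least $n$ rows have level-$0$ signature $\varphi$.
\item For each $0\le t<s_0$, the value of $\syn_{2\lfloor k/2^t\rfloor}$ on the array of the $m$ signatures of level $t+1$. Each signature is one coordinate.
\item For each scale $s$ and each bucket $q$, the sum of the cells $G_sx_i[c]$ with $H_s(i,c)=q$.
\item For the last scale $s$ of each phase, the value of $\syn_{Bk}$ on the array of all cells $G_sx_i[c]$.
\item The value of $\syn_{Bk}$ on the indicator vector of $\{(i,a):a\in x_i\}$.
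\end{enumerate}

\subsection{Receiver protocol}

The receiver forms the set of part~2 from its own table and corrects it. This gives it the level-$0$ signature of $x_i$ for every $i$.

Suppose that it knows all signatures of level $t$. It calls $(i,j)$ \emph{compatible at level $t$} if
\[
\psi_t(f_tx_i)+\psi_t(f_ty_j)=\psi_t(w)\qquad\text{for some $w$ with $|w|\le r_t$.}
\]
Lemma~\ref{lem:syn} decides this and finds $w$. The receiver computes a maximum matching of compatible pairs. For a matched pair $(i,j)$ it guesses $f_tx_i=f_ty_j+w$ and derives a guess for the next signature of $x_i$. For an unmatched $i$ it guesses arbitrarily. It then corrects the array of guesses using part~3.

After the last level, let $t(i,j)$ be the least $t\le s_0+1$ such that $(i,j)$ is compatible at all the levels $t,\dots,s_0$. The receiver sets $\omega_0(i,j)=16(2^{t(i,j)}-1)$ and $\omega=\omega_0$. It computes a permutation $\sigma$ minimizing $\sum_i\omega(i,\sigma(i))$.

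It then goes through the scales in increasing order. At scale $s$ it forms vectors $\tilde x_i$. The cell $\tilde x_i[c]$ is the transmitted sum for the bucket of $(i,c)$, minus the cells $G_sy_{\sigma(i')}[c']$ for all \emph{other} positions $(i',c')$ in that bucket. It replaces $\sigma$ by a permutation $\tau$ minimizing
\begin{equation}\label{eq:cost}
\sum_i\Bigl(|\tilde x_i+G_sy_{\tau(i)}|+4\,\omega(i,\tau(i))\Bigr).
\end{equation}

If $s$ ends a phase, the receiver corrects the array $(G_sy_{\sigma(i)})_i$ into $(G_sx_i)_i$ using part~5. It then sets
\begin{equation}\label{eq:reset}
\omega(i,j)=\omega_0(i,j)+8\,|G_sx_i+G_sy_j|
\end{equation}
and replaces $\sigma$ by a permutation minimizing $\sum_i\omega(i,\sigma(i))$.

At the end it corrects the set $\{(i,a):a\in y_{\sigma(i)}\}$ using part~6 and outputs the resulting rows. Every minimization above is an assignment problem on $m\times m$ costs. The receiver therefore runs in deterministic polynomial time.

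\subsection{Analysis}

We start with the sender.

\begin{lemma}\label{lem:sender}
The sender runs in expected polynomial time.
\end{lemma}

\begin{proof}
Fix $z$, $t$, $g$ and $\beta$. At most one $w$ with $|w|\le2r_t$ has the same syndrome as $f_tz$, and Lemma~\ref{lem:syn} finds it. If $w\ne f_tz$, then $\Gamma w=\Gamma f_tz$ has probability at most $2\cdot2^{-6\lambda}$. So each instance of (C1) can be tested, and it fails with at most this probability.

For (C2), use Lemma~\ref{lem:fold} with $n=2^{t+3}$. The failure probability is at most $2^{-12\lambda}+2\cdot2^{-6\lambda}$. For (C3), let $n$ be the largest power of two not exceeding $\min(|z|,2^s)$. Then $n\ge2^{\sqrt\lambda}\ge12\lambda$, and the failure probability is at most $2\cdot2^{-n/2}+2^{-6\lambda}\le3\cdot2^{-6\lambda}$. There are $O(m^2\lambda)$ instances of these conditions, so all hold with probability at least $1/2$.

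Two traces contain at most $R$ positions, so their classes and slots are fully independent. By Lemma~\ref{lem:tail} and~\eqref{eq:trace}, an instance of (C4) fails with probability at most $2^{-6|T|/D}\le2^{-7\lambda}$. For (C5), fix the classes and reveal the slots in order. A position of $T^\alpha$ meets the slot of an earlier position of $T'^\alpha$ with conditional probability at most $|T'^\alpha|/P$. The failure probability is thus again at most $2^{-7\lambda}$. There are $O(m^4D\lambda)=O(2^{5\lambda})$ instances, so all hold with probability at least $1/2$. Since $D\le L=O(k)$, all tests take polynomial time.
\end{proof}

\begin{lemma}\label{lem:spread}
Every map $H_s$ accepted by the sender is spreading.
\end{lemma}

\begin{proof}
Fix an admissible family with union $U$. The quantity $|U|-|H_s(U)|$ counts the positions of $U$ that share a bucket with an earlier position of $U$. Call these positions \emph{repeated}.

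Let $w_i\le2L$ be the total size of the traces of the family that belong to row $i$. Give weight one to enough unused indices in $[2^\ell]$ to bring the total weight to $Bk$. Choose $I$ with probability proportional to weight. It takes each value with probability at most $2L/(Bk)\le2^{-\kappa}$.

A \emph{group} is a pair $(\alpha,\gamma)\in[D]\times[Q]$. Its load is the total weight of the indices $i$ with $\Ext(i,\alpha)=\gamma$. It is \emph{overloaded} if its load exceeds $\Lambda=2Bk/Q$. Under $(\alpha,\Ext(I,\alpha))$, an overloaded group has more than twice its uniform probability. By Lemma~\ref{lem:ext} these groups have total probability at most $1/(18B)$, so their loads sum to at most $Dk/18$. By (C4), at most $k/3$ positions of $U$ are sent to overloaded groups.

Any other group receives positions from at most $8\Lambda/E$ traces of the family, of total size at most $\Lambda$. Sum (C5) over the ordered pairs of these traces and apply (C4). The group contains at most
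\[
\frac{216\,\Lambda^2}{D^2P}+\frac{448\,\lambda\Lambda^2}{E^2}
\]
repeated positions. As $Q\Lambda=2Bk$, the sum over all $DQ$ groups is at most
\[
\frac{864\,B^2k^2}{K}+\frac{896\,B\lambda D\Lambda}{E^2}\,k .
\]
The first term is at most $k/3$. For the second, note that $\Lambda\le2^{\Delta+3}L=O(E^{3/2})$, by the definition of a phase. The term is therefore $O(k\lambda D/\sqrt E)$. This is at most $k/3$, because $D=2^{O(\log^3\lambda)}$ and $E\ge2^{\sqrt\lambda}$.
\end{proof}

We turn to the receiver. From now on $Y$ is any table with $d(X,Y)\le k$, and no probability is involved. We call a non-negative function $\omega$ an \emph{$E$-estimator} if, for all $i$ and $j$,
\[
\omega(i,i)\le40e_i\qquad\text{and}\qquad\min(d_{ij},E)\le\omega(i,j)+40e_j .
\]
If $\omega$ is a $2^s$-estimator and $\sigma$ minimizes $\sum_i\omega(i,\sigma(i))$, then comparison with the identity gives
\begin{equation}\label{eq:start}
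W_s(\sigma)\le80k .
\end{equation}

\begin{lemma}\label{lem:levels}
The receiver recovers all signatures, and $\omega_0$ is a $2^{s_0}$-estimator.
\end{lemma}

\begin{proof}
At most $k$ rows change, and each changes at most two pairs in the set of part~2. So level $0$ is recovered.

Assume that level $t$ is recovered. If $e_i\le r_t$, then $(i,i)$ is compatible. Next, suppose that $(i,j)$ is compatible through $w$ and that $e_j\le r_t$. The vector $w'=w+f_t(x_j+y_j)$ has $|w'|\le2r_t$ and $\psi_t(w')=\psi_t(f_t(x_i+x_j))$. By (C1), $w'=f_t(x_i+x_j)$. Hence
\begin{equation}\label{eq:sound}
f_tx_i=f_ty_j+w\qquad\text{and}\qquad|f_t(x_i+x_j)|\le2r_t .
\end{equation}
At most $\lfloor k/2^t\rfloor$ indices $j$ have $e_j>r_t$. A maximum matching thus leaves at most $\lfloor k/2^t\rfloor$ indices $i$ unmatched, and it matches at most $\lfloor k/2^t\rfloor$ others to such a $j$. All remaining guesses are right by~\eqref{eq:sound}. So part~3 recovers the next level.

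Let $t_j$ be the least integer $t\ge0$ with $2^t-1\ge e_j$. Then $2^{t_j}-1\le2e_j$. Since $t(i,i)\le t_i$, we get $\omega_0(i,i)\le32e_i$. For the other inequality, put $t=\max(t(i,j),t_j)$. We claim that $\min(d_{ij},2^{s_0})\le16(2^t-1)$. This is clear if $t>s_0$. Otherwise~\eqref{eq:sound} applies at level $t$. It gives $d_{ij}=0$ if $t=0$, and by (C2) it gives $d_{ij}<2^{t+3}\le16(2^t-1)$ if $t\ge1$. The claim follows, and $16(2^t-1)\le\omega_0(i,j)+32e_j$.
\end{proof}

The next lemma is the core of the reduction. Its conclusion has the same constants as its hypothesis, so the losses do not accumulate over the scales. For the current threshold $E$, let $\sm(\sigma)$ be the sum of those $d_{i\sigma(i)}$ that are smaller than $E$.

\begin{lemma}\label{lem:step}
Let $s$ be a scale and let $2^{s_0}\le E<2^s$. Assume (C3), that $\omega$ is an $E$-estimator, and that $H_s$ is spreading for threshold $E$. If
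\[
W_{s-1}(\sigma)\le2^{14}k\qquad\text{and}\qquad\sm(\sigma)\le328k,
\]
then every minimizer $\tau$ of~\eqref{eq:cost} satisfies $W_s(\tau)\le2^{14}k$ and $\sm(\tau)\le328k$.
\end{lemma}

\begin{proof}
Write $G=G_s$. Let $U_0$ be the union of the traces $T_{i\sigma(i)}$ over all $i$ with $d_{i\sigma(i)}\ge E$. Define $V$ in the same way from $\tau$. Both unions are disjoint. By~\eqref{eq:trace},
\[
|U_0|\le8W_s(\sigma)\le16W_{s-1}(\sigma)\le Bk/2 .
\]
Let $\eta$ be the set of positions $(i,c)\notin U_0$ with $Gx_i[c]\ne Gy_{\sigma(i)}[c]$. Writing $x_i+y_{\sigma(i)}=(x_i+x_{\sigma(i)})+(x_{\sigma(i)}+y_{\sigma(i)})$ shows that $|\eta|\le\sm(\sigma)+k\le329k$. Let $\Bad$ be the set of positions with $\tilde x_i[c]\ne Gx_i[c]$. Each of them shares its bucket with a different position of $U_0\cup\eta$.

We first bound $|V\cap\Bad|$. A trace has size at most $Bk/4$. We can therefore divide the traces forming $V$ into batches of size at most $Bk/2$, all but one of size at least $Bk/4$. Let $V'$ be the union of one batch. The traces forming $V'$ and $U_0$ are an admissible family, so at most $2k$ positions of $V'\cup U_0$ share a bucket with another position of that set. The other positions of $V'$ lie in distinct buckets, and such a position is bad only if its bucket meets $\eta$. So $|V'\cap\Bad|\le331k$. Summing over the batches gives
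\begin{equation}\label{eq:bad}
|V\cap\Bad|\le331k\Bigl(1+\frac{4|V|}{Bk}\Bigr)\le331k+\frac{|V|}4 .
\end{equation}

We now compare $\tau$ with the identity. Put $C=\sum_i|\tilde x_i+Gx_i|$. The value of~\eqref{eq:cost} at the identity is at most $C+k+160k$. Consider the effect on $C$ of replacing each $Gx_i$ by $Gx_{\tau(i)}$. Each position of $V\setminus\Bad$ adds one, and each position of $V\cap\Bad$ removes at most one. The rows with $d_{i\tau(i)}<E$ remove at most $\sm(\tau)$ in total. Passing from $Gx_{\tau(i)}$ to $Gy_{\tau(i)}$ removes at most $k$ more, because $\tau$ is a permutation. Also $\sum_i\omega(i,\tau(i))\ge\sm(\tau)-40k$. The value of~\eqref{eq:cost} at $\tau$ is therefore at least
\[
C+|V|-2|V\cap\Bad|+3\,\sm(\tau)-161k .
\]
Since $\tau$ is a minimizer, \eqref{eq:bad} yields
\[
|V|/2+3\,\sm(\tau)\le322k+662k=984k .
\]
Thus $\sm(\tau)\le328k$. By~\eqref{eq:trace}, $W_s(\tau)\le\sm(\tau)+8|V|\le16\cdot984k<2^{14}k$.
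\end{proof}

\begin{theorem}\label{thm:lv}
Tables of $m$ rows over $[u]$ at distance at most $k$ can be reconciled with certainty by one message of
\[
O\Bigl(k\lambda\,\log\Bigl(2+\frac{\log\min(k,h)}{\sqrt\lambda}\Bigr)\Bigr)
\]
bits, where $\lambda=\lceil\log(mu)\rceil$ and $h\ge1$ bounds the size of the sender's rows. The sender runs in expected polynomial time and the receiver in deterministic polynomial time.
\end{theorem}

\begin{proof}
We show by induction that every phase starts with an estimator for its threshold. For the first phase this is Lemma~\ref{lem:levels}. In a phase with base $a$, inequality~\eqref{eq:start} gives $\sm(\sigma)\le W_a(\sigma)\le80k$. Lemmata~\ref{lem:spread} and~\ref{lem:step} then apply at each of its scales. At the last scale $s$,
\[
\sum_i|G_sx_i+G_sy_{\sigma(i)}|\le8W_s(\sigma)+k\le Bk,
\]
so part~5 recovers every $G_sx_i$.

The function~\eqref{eq:reset} is then a $2^s$-estimator. Indeed, $\omega(i,i)\le32e_i+8e_i$. If $d_{ij}<2^{s_0}$, the second inequality is inherited from $\omega_0$. Otherwise (C3) gives $\min(d_{ij},2^s)\le8|G_sx_i+G_sy_j|+8e_j$.

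The final permutation thus has $W_{s_1}(\sigma)\le2^{14}k$. If there are no scales, this follows directly from Lemma~\ref{lem:levels} and~\eqref{eq:start}. By the choice of $s_1$, either $2^{s_1}>2^{14}k$, or $2^{s_1}\ge2h\ge d_{ij}$ for all $i,j$. In both cases no term of $W_{s_1}(\sigma)$ is truncated. Hence $\sum_i|x_i+y_{\sigma(i)}|\le2^{14}k+k\le Bk$, and part~6 recovers $X$.

Parts 1, 2 and 6 of the message take $O(k\lambda)$ bits. Part~3 takes
\[
\sum_{t<s_0}O\Bigl(\frac k{2^t}\,(2^ts_0+\lambda)\Bigr)=O(ks_0^2+k\lambda)=O(k\lambda)
\]
bits. Part~4 takes $4K=O(k)$ bits for each of $O(\lambda)$ scales. Part~5 takes $O(k\lambda)$ bits per phase. The bases grow geometrically from $\lceil\sqrt\lambda\rceil$ to at most $15+\log\min(k,h)$, which gives the stated bound. The sender's time is bounded by Lemma~\ref{lem:sender}.
\end{proof}

\section{Improved reduction}

Only part~5 of the message can exceed $O(k\lambda)$ bits. It was needed to keep the threshold close to the scale, so that the sender could verify the spreading property. A random map is spreading without this restriction.

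\begin{theorem}\label{thm:opt}
There is a one-way protocol for tables of $m$ rows over $[u]$ with a message of $O(k\log(mu))$ bits, an expected polynomial-time sender and a deterministic polynomial-time receiver. For every $X$, except with probability $\min(2^{-k},(mu)^{-\omega(1)})$ over the sender's coins, the receiver recovers $X$ from the message and any $Y$ with $d(X,Y)\le k$.
\end{theorem}

\begin{proof}
We modify the protocol of Section~\ref{sec:red}. The sender still enforces (C1)--(C3). All scales now use the threshold $E=2^{s_0}$ and the estimator $\omega_0$. Part~5 and the update~\eqref{eq:reset} are dropped. After fixing the folds and the numbering, the sender takes $H_s(i,c)\in[K]$ from a single $R$-wise independent function of $(s,i,c)$, without testing it. The message has $O(k\lambda)$ bits.

If every $H_s$ is spreading, then Lemmata~\ref{lem:levels} and~\ref{lem:step} give $W_{s_1}(\sigma)\le2^{14}k$ for every $Y$, and the receiver finishes as before. If there are no scales, the protocol never fails. So assume that scales exist. Then $E\ge2^{\sqrt\lambda}\ge24B\lambda$ and $k\ge2^{\sqrt\lambda-15}$.

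By~\eqref{eq:trace}, an admissible family has at most $8Bk/E$ members. The number of such families at one scale is therefore at most
\[
(m^2+1)^{8Bk/E}\le2^k .
\]
The union $U$ of a family has at most $R$ positions, so their buckets are independent. Each position meets the bucket of an earlier one with conditional probability at most $Bk/K$. By Lemma~\ref{lem:tail},
\[
\Pr\bigl[\,|U|-|H_s(U)|\ge k\,\bigr]\le(\mathrm e\,B^2k/K)^k\le2^{-10k}.
\]
There are at most $15+\log k$ scales. A union bound shows that all the maps are spreading except with probability $2^{-k}$. Since $k\ge2^{\sqrt\lambda-15}$, this is also $(mu)^{-\omega(1)}$.
\end{proof}

The message size cannot be improved by more than a constant factor when $u\ge2\lceil\log m\rceil$ and $k\le(mu)^{1-\Omega(1)}$. Let row $i$ of $Y$ contain the binary representation of $i$ in the first $\lceil\log m\rceil$ columns, and nothing else. Adding $k$ elements in the other columns produces at least $(mu/(2k))^k$ distinct tables within distance $k$. Once the coins are fixed, the receiver's output depends only on the bits that it receives. Hence any protocol that succeeds with probability at least $1/2$ needs $k\log(mu/(2k))-O(1)$ bits in the worst case, whatever its running time and number of rounds.

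\section{Unlabelled graphs}

Our protocols use the labels of the columns. A table with unordered rows and unordered columns is an unlabelled bipartite graph. In \emph{graph reconciliation}~\cite{MM}, the players hold $N$-vertex graphs that can be made isomorphic by at most $k$ edge insertions and deletions. The receiver must output a graph isomorphic to the sender's. With unbounded computation, $O(k\log N)$ bits suffice~\cite{MM}.

For a constant $0<\delta<1$, let $\mathrm{LPN}_\delta$ be the following form of learning parity with noise. The matrix $A\in\F_2^{2n\times n}$ is uniform. One must distinguish $(A,As+e)$ from $(A,b)$, where $s$ and $b$ are uniform and $e$ is a uniform vector of weight $\lfloor n^\delta\rfloor$. The problem is commonly conjectured to be hard for every such $\delta$. The case $\delta=1/2$ is essentially the assumption behind the cryptosystem of~\cite{Ale}.

We use the gadget of Cai, F\"urer and Immerman~\cite{CFI}, which O'Donnell, Wright, Wu and Zhou~\cite{OWWZ} applied to noisy linear systems in their hardness result for robust graph isomorphism.

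\begin{theorem}\label{thm:graph}
Let $c\ge1$ be a constant. Suppose that a randomized polynomial-time protocol, with any number of rounds, reconciles bipartite graphs with probability at least $2/3$, and that its sender transmits at most $k^cN^{o(1)}$ bits. Then, for every $0<\delta<1/c$, a polynomial-time algorithm solves $\mathrm{LPN}_\delta$ with advantage $2/3-o(1)$.
\end{theorem}

\begin{proof}
Let $(A,b)$ be the input. With probability $1-o(1)$ every row of $A$ has at least four ones, and we assume this. Split each equation $s_{j_1}+\dots+s_{j_w}=b_i$ of the system $As=b$ into
\begin{gather*}
s_{j_1}+s_{j_2}+p_2=0,\qquad p_{l-1}+s_{j_l}+p_l=0\quad(3\le l\le w-2),\\
p_{w-2}+s_{j_{w-1}}+s_{j_w}=b_i,
\end{gather*}
with fresh variables $p_l$ for each $i$. This gives a system $Mz=\hat b$ whose equations involve pairwise distinct triples of variables. The vector $\hat b+\hat b'$ is in the image of $M$ if and only if $b+b'$ is in the image of $A$.

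For any right-hand side $r$ we define a bipartite graph $\mathcal G(r)$. Number the variables from $1$. Variable $v$ has two vertices $v^0$ and $v^1$, each with $v+3$ pendant neighbours. An equation on the variables $v_1,v_2,v_3$ has one vertex for each of its four solutions $(a_1,a_2,a_3)$, adjacent to $v_1^{a_1}$, $v_2^{a_2}$ and $v_3^{a_3}$. The graph has $N=O(n^4)$ vertices. Flipping one coordinate of $r$ takes eight edge modifications.

The variable vertices are exactly those of degree at least four, and the number of pendant neighbours identifies the variable. An isomorphism between two such graphs can therefore only exchange $v^0$ with $v^1$, for $v$ in the support of some vector $z$. It follows that $\mathcal G(r)\cong\mathcal G(r')$ if and only if $r+r'=Mz$ for some $z$. We can also test in polynomial time whether an arbitrary graph is isomorphic to $\mathcal G(r)$. We identify the pairs, name the two vertices of each pair arbitrarily, check that the graph has the form $\mathcal G(r')$, and solve $Mz=r+r'$.

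The distinguisher runs the protocol with $k=8\lfloor n^\delta\rfloor$, giving $\mathcal G(\hat b)$ to the sender and $\mathcal G(0)$ to the receiver. It rejects if the protocol exceeds its time bound or the sender transmits more than $n/2$ bits. Otherwise it accepts exactly when the output is isomorphic to $\mathcal G(\hat b)$.

If $b=As+e$, then $\mathcal G(\hat b)\cong\mathcal G(\hat e)$, which is within $k$ modifications of $\mathcal G(0)$. Since $k^cN^{o(1)}\le n/2$ for large $n$, the distinguisher accepts with probability at least $2/3$. If $b$ is uniform, the isomorphism class of $\mathcal G(\hat b)$ is uniform among at least $2^n$ classes. For fixed $A$ and fixed coins, the receiver has at most $2^{n/2+1}$ possible outputs. The distinguisher then accepts with probability at most $2^{1-n/2}$.
\end{proof}

\section{Concluding remarks}

The two protocols differ only in how they obtain spreading maps. In Theorem~\ref{thm:opt}, a map that is not spreading may lead the receiver to a wrong table. The sender can exclude this by testing all admissible families, which multiplies its running time by $2^{O(k\lambda/2^{\sqrt\lambda})}$. A polynomial-time way to produce certified spreading maps for the threshold $2^{s_0}$, with descriptions of $O(k\lambda)$ bits in total, would remove the extra factor from Theorem~\ref{thm:lv}.

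Our running times are polynomial, whereas the reduction of~\cite{Bel} for keyed data takes linear time. Already (C1)--(C3) involve all pairs of rows, and we made no attempt to reduce the constants. It also remains open to replace $\log(mu)$ by $\log(mu/k)$ when $k=(mu)^{1-o(1)}$.

\end{document}
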